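# The Exact Minimax Risk of Overcomplete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax mean squared error (MSE), including its constant, of learning a typical $m\times p$ dictionary from $N$ noisy linear combinations of its columns. The dimension, the number of atoms and the number of nonzero coefficients grow proportionally. We show that the risk is $(R+o(1))\,mp/N$, where $R$ is given explicitly by a scalar Gaussian channel and the Marchenko–Pastur law. The formula holds at any sparsity rate and at every signal-to-noise ratio (SNR) outside a countable set, provided $N\gg p^2$, which is the range in which the risk vanishes. Whenever message passing is optimal for sparse coding, it holds down to $N\gg p$. The reason is an equivalence of Fisher informations: the problem is exactly as hard as a Gaussian one in which a specific share of every coefficient is revealed. As consequences, the risk grows as $\mathrm{SNR}^{-4}$ at low SNR, exceeds the known-coefficient benchmark by an explicit factor at high SNR, and can jump in between.

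## I. Introduction

Large collections of signals are often processed by writing each signal as a combination of a few atoms from a common family. If no suitable family is known beforehand, it must be inferred from the signals. This task is called *dictionary learning* (DL). A basic question is how accurately the atoms can be found from a given amount of data.

We observe
$$y_k=Dx_k+\sigma n_k,\qquad k=1,\dots,N. \tag{1}$$
The dictionary $D\in\mathbb R^{m\times p}$ is unknown, the coefficient vectors $x_k$ are random and unobserved, and the $n_k$ are standard Gaussian.

*a) Prior Art:* Jung, Eldar and Görtz [1] posed the minimax problem for (1). For coefficient covariance $\rho I$ and large $N$, they showed that the risk is at least about $\sigma^2mp/(3200\rho N)$. For sparse Gaussian coefficients they gave a second bound, which grows as $\mathrm{SNR}^{-2}$. Both proofs give the estimator side information, either the coefficients or their supports. They matched the order of the first bound for square dictionaries near the identity, with discrete coefficients and small noise variance. The approach was extended to Kronecker dictionaries in [2].

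The guarantees for overcomplete dictionaries in [3]–[6] restrict the sparsity or the noise and do not determine the risk. Optimal rates are known for square independent component analysis [7]. They are also known, in fixed dimension, for Bernoulli–Gaussian dictionaries with nearly coincident atoms [8].

When the sparsity and the dimensions are proportional, the optimal error has been studied with the nonrigorous replica method [9]–[11]. Maillard et al. [12] later argued that these predictions are not exact. We know of no exact expression for the risk of sparse DL in this regime.

*b) Contribution:* We find the minimax risk of [1] around a typical dictionary in the proportional regime, up to a factor $1+o(1)$. We show that the same risk is attained without a reference dictionary. We also identify the side-information model that gives the exact answer. In it, the coefficients are Gaussian, and the part left hidden has a variance fixed by the Bayes error of sparse coding.

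Two substantial results are used without proof: the overlap theorem for random linear estimation [13] and a bound on graph sums of matrices [14]. We also borrow several ideas. These are approximate message passing (AMP) [15], its diagram expansions [16], [17], the extrinsic means and variances of [18], [19], the cavity method [20], and the creation operators of free probability [21]. A different description of the posterior mean in the linear model is given in [22].

Section II sets up the problem, Section III states the results, and Section IV proves them.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The same symbols are used for linear operators on $\mathbb R^{m\times p}$, which carries the trace inner product $\langle\cdot,\cdot\rangle_F$. Entrywise products and powers are denoted by $\circ$. The constants $c,C>0$ do not depend on $m,p,N$. The symbols $\mathrm E_0$ and $\mathrm{Cov}$ refer to the coefficients and the noise, with all matrices held fixed.

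## II. Problem Formulation

### A. Basic Setup

The coefficients are i.i.d. copies of a variable $X$, independent of the noise. We assume that $X$ is symmetric and sub-Gaussian, with variance $\rho>0$ and fourth cumulant $\kappa\ne0$. This covers the Bernoulli–Gaussian law at every sparsity rate in $(0,1)$. The law of $X$ and $\sigma>0$ are fixed and known.

Limits are taken with $p\ge m\to\infty$ and $p/m\to\alpha\in[1,\infty)$. Dictionaries belong to the set $\mathcal D$ of matrices with unit columns, so the SNR tends to $\alpha\rho/\sigma^2$.

Throughout, $A$ has i.i.d. $\mathcal N(0,1/m)$ entries. Normalizing its columns gives a matrix $\nu(A)$ that is uniformly distributed on $\mathcal D$. In probability, $\|\nu(A)-A\|\to0$ and $\|\nu(A)-A\|_F^2\to\alpha/2$.

### B. The minimax risk

Let $\mathcal X(D_0,r)=\{D\in\mathcal D:\|D-D_0\|_F<r\}$. The local minimax risk of [1] is
$$\varepsilon^*(D_0,r)=\inf_{\widehat D}\sup_{D\in\mathcal X(D_0,r)}\mathrm E_D\|\widehat D-D\|_F^2. \tag{2}$$
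Without a reference $D_0$, the dictionary is identifiable only up to a signed permutation $\Pi$ of its columns. For $\mathcal T\subseteq\mathcal D$ we therefore put
$$\varepsilon^*(\mathcal T)=\inf_{\widehat D}\sup_{D\in\mathcal T}\mathrm E_D\min_\Pi\|\widehat D-D\Pi\|_F^2. \tag{3}$$
A sequence of sets $\mathcal T$ is *typical* if its uniform measure tends to one.

### C. Fisher information and side information

If $x$ were observed along with $y$, the score for $D$ would be $\Gamma_0=nx^T/\sigma$. Let $\hat x_D$ and $\Sigma_D$ be the mean and covariance of $x$ given $y$, and let $g_D=(y-D\hat x_D)/\sigma^2$. The actual score is
$$G_D=\mathrm E_D[\Gamma_0\mid y]=g_D\hat x_D^T-\sigma^{-2}D\Sigma_D. \tag{4}$$
The Fisher information $J(D)=\mathrm{Cov}\,G_D$ thus satisfies $J(D)\preceq\mathrm{Cov}\,\Gamma_0=(\rho/\sigma^2)I$.

Consider the scalar channel $X+\sqrt tZ$, with $Z$ standard normal. Denote its posterior mean by $\eta_t$ and its Bayes error by $\mathrm{mmse}(t)$. The function $\eta_t$ is odd, and Jensen's inequality gives $|\eta_t(h)-h|\le\sqrt{h^2+\rho}$. Moreover, $\mathrm E\eta_t'=\mathrm{mmse}(t)/t$, $\mathrm E\eta_t'^2=\mathrm{mmse}'(t)$, and $\mathrm{mmse}$ is real analytic [23].

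The critical points of
$$\Phi(t)=\alpha I(X;X+\sqrt tZ)+\tfrac12\left(\log t+\sigma^2/t\right) \tag{5}$$
are the solutions of
$$t=\sigma^2+\alpha\,\mathrm{mmse}(t). \tag{6}$$
We call $\sigma$ *regular* if $\Phi$ has a unique minimizer $t_*$ and $\alpha\,\mathrm{mmse}'(t)\neq1$ at every solution of (6).

All but countably many $\sigma$ are regular. Indeed, $\min\Phi$ is concave in $\sigma^2$, and the minimizer is unique wherever this function is differentiable. Also, the analytic function $t-\alpha\,\mathrm{mmse}(t)$ has countably many critical values. From now on $\sigma$ is regular.

A solution is *stable* if $\alpha\,\mathrm{mmse}'(t)<1$. Both $t_*$ and the largest solution $t_+$ are stable. They describe sparse coding with a known random dictionary, by the posterior mean and by AMP respectively [13].

For a solution $t$ of (6), define
$$v=\mathrm{mmse}(t),\qquad \frac1w=\frac1v-\frac1t,\qquad u=\rho-w. \tag{7}$$
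Since $X$ is not Gaussian, $0<v<\rho t/(\rho+t)$, and hence $u,w>0$.

Now consider a Gaussian model with side information. Its coefficient vector is the sum of an *observed* vector $\xi\sim\mathcal N(0,uI)$ and an independent *hidden* vector with law $\mathcal N(0,wI)$. Given $\xi$, the observation has law $\mathcal N(D\xi,K)$ with $K=\sigma^2I+wDD^T$. The Fisher information $Q_t(D)$ of this model is given by
$$\langle\Delta,Q_t(D)\Delta\rangle_F=u\|K^{-1/2}\Delta\|_F^2+\frac{w^2}{2}\|K^{-1/2}(\Delta D^T+D\Delta^T)K^{-1/2}\|_F^2. \tag{8}$$

## III. The Minimax Risk of DL

### A. General Coefficients

Let $\lambda,\lambda'$ be independent with the limiting spectral law of $AA^T$. Its density is $\sqrt{4\alpha-(\lambda-1-\alpha)^2}/(2\pi\lambda)$. Put $k=\sigma^2+w\lambda$, $k'=\sigma^2+w\lambda'$ and
$$R(t)=\frac1u\left(\sigma^2+\alpha w-\frac{w^2}{\alpha}\,\mathrm E\,\frac{k^2\lambda'}{ukk'+w^2(k\lambda'+k'\lambda)}\right). \tag{9}$$

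**Theorem III.1.** *There is $r_0=r_0(\alpha)>0$ with the following property. If $D_0$ is uniform on $\mathcal D$, $r\le r_0$ and $Nr^2/p^2\to\infty$, then*
$$\frac{N}{mp}\,\varepsilon^*(D_0,r)\longrightarrow R(t_*)\quad\text{in probability.} \tag{10}$$

The condition on $N$ says that the risk is small compared with $r^2$, so that the data are more informative than the reference dictionary. Some upper limit on $r$ is necessary, because a sign change moves $D$ by only $2$.

The next theorem dispenses with the reference and allows much smaller samples.

**Theorem III.2.** *Let $N/p\to\infty$.*

1. *Every typical $\mathcal T$ satisfies $\liminf N\varepsilon^*(\mathcal T)/(mp)\ge R(t_*)$. The same bound holds for the risk averaged over a uniform $D$.*
2. *Some typical $\mathcal T$ satisfies $\limsup N\varepsilon^*(\mathcal T)/(mp)\le R(t_+)$.*
3. *If $N/p^2\to\infty$, some typical $\mathcal T$ satisfies $N\varepsilon^*(\mathcal T)/(mp)\to R(t_*)$.*

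The risk is thus determined for all $N\gg p$ when $t_*=t_+$, and for all $N\gg p^2$ in every case. The lower bounds and the exact upper bound rest on the following equivalence.

**Theorem III.3.** *For every fixed $L$,*
$$\sup_{\|D-A\|_F\le L}p^{-2}\,\|J(D)-Q_{t_*}(A)\|_*\longrightarrow0\quad\text{in probability.}$$

For large $N/p$, the replica equations of [10], [11] give the constant $t/(\rho-v)$. By Lemma IV.1, this is the reciprocal of the mean eigenvalue of $Q_t$. The true constant is the mean of the reciprocal eigenvalues. It is strictly larger, since the limiting spectrum is not a point mass.

### B. Sparse Coefficients

**Corollary III.4.** *Let $X$ be standard normal with probability $\theta\in(0,1)$ and zero otherwise. Then $\rho=\theta$ and $\kappa=3\theta(1-\theta)$.*

1. *If $\alpha\theta<1$ and $\sigma\to0$, then*
$$R(t_*)\sim\frac{\sigma^2}{\rho}\left(1+\frac{\alpha\theta}{(1-\theta)(1-\alpha\theta)}\right).$$
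2. *If $\sigma\to\infty$, then*
$$R(t_*)\sim\left(1-\frac1{2\alpha}\right)\frac{6\sigma^8}{\kappa^2}.$$
3. *Fix $\alpha\theta\in(0,1)$. If $\theta$ is small enough, $R(t_*)$ has a jump as a function of $\sigma$.*

Here $\alpha\theta$ is the number of active atoms per dimension, and $\sigma^2/\rho$ is the constant for known coefficients. Part 1 gives the price of not knowing them. Part 2 shows that the true exponent at low SNR is $4$, whereas the bounds in [1] have exponents $1$ and $2$.

### C. Schemes that attain the limit

For $F\in\mathcal D$ and two independent observations $y,y'$, put
$$\Psi_F=\kappa^{-1}\,y\left[(F^Ty)^{\circ3}-3(F^Ty)\circ(F^Ty')^{\circ2}\right]^T. \tag{11}$$
Its mean is $M_F(D)=D(D^TF)^{\circ3}$. Let $H_F$ be the derivative of $M_F$ at $D=F$.

A *decoder* $a(F,y)\in\mathbb R^p$ is computed from $y$ by a fixed finite sequence of linear combinations, multiplications by $F$ or $F^T$, and odd entrywise polynomials. Given a decoder, put $\Gamma_F=\sigma^{-2}(y-Fa)a^T$. Let $\tilde J_F$ be the derivative of $D\mapsto\mathrm E_D\Gamma_F$ at $D=F$.

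**Algorithm 1.** Input: $y_1,\dots,y_N$ and $\delta\in(0,1)$.

1. Compute the pilot estimate $F$ of Lemma IV.7 from the first $\lfloor\delta N\rfloor$ observations.
2. Let bars denote averages over the remaining observations, or over disjoint pairs of them. With $Q=Q_{t_+}(F)$, compute one of
$$\widehat D=F+J(F)^{-1}\overline{G_F}, \tag{12}$$
$$\widehat D=F+Q^{-1}\big(\overline{\Gamma_F}-\mathrm E_F\Gamma_F\big)+(I-Q^{-1}\tilde J_F)H_F^{-1}\big(\overline{\Psi_F}-M_F(F)\big). \tag{13}$$
3. Project each column onto the unit ball.

Update (12) attains $R(t_*)$ when $N\gg p^2$. With an AMP decoder, update (13) attains $R(t_+)$ when $N\gg p$. Its last term removes the first-order bias and adds little variance. The pilot uses exhaustive search, so we make no claim of computational efficiency.

## IV. Proof of the Main Results

By (4), the score is nearly an outer product of two vectors. We approximate both by polynomials in $(A,x,n)$, whose fourth cumulants are too small to affect the Fisher information. We then show that their covariances are those of the Gaussian model behind (8). The van Trees inequality and Algorithm 1 turn this into matching risk bounds.

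**Lemma IV.1.** *For each solution $t$ of (6), we have $(u/\|K\|)I\preceq Q_t(A)\preceq(\rho/\sigma^2)I$. In probability,*
$$\frac{\mathrm{Tr}\,Q_t(A)^{-1}}{mp}\to R(t),\qquad\frac{\mathrm{Tr}\,Q_t(A)}{mp}\to\frac{\rho-v}{t}.$$
*If $t_1<t_2$ are solutions, then $R(t_1)<R(t_2)$. None of this requires regularity.*

*Proof.* The lower bound follows from (8), and the upper bound from data processing.

Work in the singular bases of $A$. Let $\lambda_i$ be the eigenvalues of $AA^T$ and $k_i=\sigma^2+w\lambda_i$. An entry $\Delta_{ij}$ with $j>m$ contributes $u\Delta_{ij}^2/k_i$ to (8). A pair $i<j\le m$ contributes
$$\frac{u\Delta_{ij}^2}{k_i}+\frac{u\Delta_{ji}^2}{k_j}+\frac{w^2}{k_ik_j}\big(\sqrt{\lambda_j}\,\Delta_{ij}+\sqrt{\lambda_i}\,\Delta_{ji}\big)^2.$$
The inverse of this block has trace
$$\frac{k_i+k_j}{u}-\frac{w^2}{u}\cdot\frac{k_i^2\lambda_j+k_j^2\lambda_i}{uk_ik_j+w^2(k_i\lambda_j+k_j\lambda_i)}.$$
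The entries $\Delta_{ii}$ contribute $O(m)$ in total. Summing gives (9).

As an operator,
$$Q_t(A)\Delta=K^{-1}\Delta\,(uI+w^2A^TK^{-1}A)+w^2K^{-1}A\,\Delta^TK^{-1}A. \tag{14}$$
The limit $s$ of $\mathrm{Tr}\,K^{-1}/m$ is the positive solution of the Marchenko–Pastur equation $1/s=\sigma^2+\alpha w/(1+ws)$. By (6) and (7), $s=1/t$. The last term of (14) has trace $O(m)$. The normalized trace therefore tends to $(u+wv/t)/t=(\rho-v)/t$.

Along the solutions, $1/w=\alpha/(t-\sigma^2)-1/t$ decreases with $t$. Side information with a larger $w$ can be simulated from that with a smaller $w$, so $Q_{t_2}\preceq Q_{t_1}$. These operators are bounded and their normalized traces have different limits. Hence $R(t_1)<R(t_2)$. ∎

### A. Polynomial vectors

A *diagram* is a finite connected bipartite multigraph with row vertices and column vertices. It has a root and an integer exponent $k_z\ge0$ at each vertex $z$. We require $\deg z+k_z$ to be odd at the root and even elsewhere.

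A labeling $\ell$ gives each row vertex a row index and each column vertex a column index. Its weight is the product of the entries of $A$ along the edges, of $n_{\ell(z)}^{k_z}$ over row vertices, and of $x_{\ell(z)}^{k_z}$ over column vertices. Summing the weights with the root label fixed gives a vector.

A *polynomial vector* is a fixed finite linear combination of such vectors. The class contains $x$, $n$ and $y=Ax+\sigma n$. It is closed under multiplication by $A$ and $A^T$ and under odd entrywise polynomials.

For $a\in\mathbb R^p$, let $a^{(i)}$ be its value when row $i$ of $A$ is set to zero. For $b\in\mathbb R^m$, let $b^{[j]}$ be its value when column $j$ is set to zero. By connectedness, these do not depend on $n_i$ and $x_j$ respectively. A *word* is an alternating product of $A$ and $A^T$, possibly empty.

In parts 1–3 of the next lemma, the edges may carry different deterministic matrices, and the vertices may carry monomials in two independent copies of $(x,n)$. The proof is in the Appendix.

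**Lemma IV.2.** *Let $a,b$ be polynomial vectors. Below, $C$ depends on the diagrams and their coefficients, and at most polynomially on the spectral norms of the matrices involved.*

1. *We have $\mathrm E_0a=0$, $\|\mathrm E_0ab^T\|\le C$, $\|\mathrm{Cov}(ab^T)\|\le C$ and $\mathrm E_0\sum_ja_j^{2k}\le C_kp$. The joint cumulant tensor of four polynomial vectors has Frobenius norm at most $C\sqrt p$.*
2. *Add $\Delta$ to some edge matrices, or replace $n$ by $n+\Delta x$. The resulting vectors $\tilde a,\tilde b$ satisfy $\mathrm E_0\|\tilde a-a\|^2\le C\sqrt p\,\|\Delta\|_F$. The terms of $\mathrm E_0\tilde a\tilde b^T$ of degree at least two in $\Delta$ have spectral norm at most $C\|\Delta\|^2$.*
3. *For $a\in\mathbb R^p$ and $b\in\mathbb R^m$, we have $\sum_i\mathrm E_0\|a-a^{(i)}\|^2+\sum_j\mathrm E_0\|b-b^{[j]}\|^2\le Cp$.*
4. *If all edges carry the Gaussian matrix $A$, there is a fixed linear combination $P$ of words such that $\|\mathrm E_0ab^T-P\|_F/\sqrt p\to0$ in every $L^k$.*

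Now let all edges carry $A$. By parts 1 and 4, $a^Ta'/p$ converges in every $L^k$ to a constant $\langle a,a'\rangle$, for polynomial vectors $a,a'\in\mathbb R^p$. Likewise $b^Tb'/m\to\langle b,b'\rangle$ in $\mathbb R^m$. Dividing out null vectors and completing gives Hilbert spaces $\mathcal H_c$ and $\mathcal H_r$, whose norms we write as $|\cdot|$. The matrices $A$ and $A^T$ act between them as bounded operators.

Define
$$(\mathsf Ua)_i=\sum_jA_{ij}a_j^{(i)},\qquad(\mathsf Vb)_j=\sum_iA_{ij}b_i^{[j]}.$$
These are polynomial vectors. Indeed, inclusion–exclusion expresses the avoidance of a label by merging vertices into the root, which preserves the parity condition.

**Lemma IV.3.** *The maps $\mathsf U:\mathcal H_c\to\mathcal H_r$ and $\mathsf V:\mathcal H_r\to\mathcal H_c$ are bounded and have the following properties.*

1. *$\mathsf U^*\mathsf U=\alpha I$, $\mathsf V^*\mathsf V=I$, $\mathsf U^*n=0$ and $\mathsf V^*x=0$.*
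2. *$A=\mathsf U+\alpha\mathsf V^*$ and $A^T=\mathsf V+\alpha^{-1}\mathsf U^*$.*
3. *Let $(Z_b)_{b\in\mathcal H_r}$ be centered Gaussian variables, independent of $X$, with covariances $\langle b,b'\rangle$. The map*
$$\phi(X,Z_{b_1},\dots,Z_{b_k})\mapsto\phi(x,\mathsf Vb_1,\dots,\mathsf Vb_k)$$
*on odd polynomials extends to an isometry from all odd square-integrable functions into $\mathcal H_c$.*

*Proof.* Take polynomial vectors $b_l$, and condition on everything except the first column of $A$. The entries $(\mathsf Vb_l)_1$ are then centered Gaussian with covariances $b_l^{[1]T}b_{l'}^{[1]}/m$. These covariances do not depend on $x_1$, have bounded moments, and tend to $\langle b_l,b_{l'}\rangle$ by Lemma IV.2(3).

The coordinates are exchangeable, so this proves part 3 for polynomials. Polynomials are dense because $X$ is sub-Gaussian. The claims about $\mathsf V$ in part 1 are special cases. Those about $\mathsf U$ follow in the same way, using the first row.

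For part 2, write $\partial_{ij}=\partial/\partial A_{ij}$. Gaussian integration by parts gives
$$\mathrm E\big[b^TAa-b^T\mathsf Ua-(\mathsf Vb)^Ta\big]=\frac1m\sum_{i,j}\mathrm E\big[(\partial_{ij}b_i)(a_j-a_j^{(i)})+(b_i-b_i^{[j]})\,\partial_{ij}a_j\big].$$
By its Hermite expansion, a polynomial $f$ of degree $k$ in $A$ satisfies $\mathrm E\|\nabla f\|^2\le km\,\mathrm Ef^2$. Hence $\sum_{i,j}\mathrm E(\partial_{ij}b_i)^2\le Cp^2$, and similarly for $a$. By Cauchy–Schwarz and Lemma IV.2(3), the right side of the display is $O(\sqrt p)$. Dividing by $m$ gives the formula for $A$, and taking adjoints gives that for $A^T$. ∎

For $a\in\mathcal H_c$, put $b(a)=\sigma n+\mathsf U(x-a)$ and $h(a)=x+\mathsf Vb(a)$. Lemma IV.3 and Stein's lemma give
$$\begin{gathered}|b|^2=\sigma^2+\alpha|x-a|^2,\qquad y-Aa=b-\alpha\mathsf V^*a,\\ A^Tb=h-a,\qquad \mathsf V^*\phi(h)=\mathrm E[\phi'(X+Z_b)]\,b,\end{gathered} \tag{15}$$
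where $\phi$ is an odd polynomial or one of the $\eta_t$.

**Lemma IV.4.** *For each stable solution $t$, there is a unique $a_t\in\mathcal H_c$ with $|x-a_t|^2=v$ and $a_t=\eta_t(h(a_t))$. The vector $a_{t_+}$ is a limit of decoders $a(A,y)$.*

*Proof.* On the sphere $|x-a|^2=v$ we have $|b(a)|^2=t$. So $a\mapsto\eta_t(h(a))$ maps this sphere into itself.

Let $Z_1,Z_2$ be jointly Gaussian, centered, of variance $t$, and independent of $X$. The Hermite expansion, together with $1-s^k\le k(1-s)$ for $|s|\le1$, gives
$$\mathrm E\big(\eta_t(X+Z_1)-\eta_t(X+Z_2)\big)^2\le\mathrm{mmse}'(t)\,\mathrm E(Z_1-Z_2)^2. \tag{16}$$
The map therefore contracts squared distances by the factor $\gamma=\alpha\,\mathrm{mmse}'(t)<1$. It has a unique fixed point.

Next, start from $a^0=0$ and iterate $a^{k+1}=\phi_k(h(a^k))$ with odd polynomials $\phi_k$. By (15), $b(a^k)$ is $y-Aa^k$ plus a multiple of $b(a^{k-1})$, and $h(a^k)=a^k+A^Tb(a^k)$. By the moment bounds, polynomial vectors that agree in $\mathcal H_c$ still agree after $\phi_k$ is applied. Hence each $a^k$ equals a decoder in $\mathcal H_c$.

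By successive approximation, the iterates with $\phi_k=\eta_{t_k}$ and $t_k=|b(a^k)|^2$ are limits of decoders. For these iterates, $t_0=\sigma^2+\alpha\rho$ and $t_{k+1}=\sigma^2+\alpha\,\mathrm{mmse}(t_k)$, so $t_k\downarrow t_+$. The distance from $a^k$ to the sphere belonging to $t_+$ thus tends to zero. Continuity and linear growth of $\eta_t$ give
$$|a^{k+1}-a_{t_+}|\le\sqrt\gamma\,|a^k-a_{t_+}|+o(1).$$
Hence $a^k\to a_{t_+}$. ∎

### B. The equivalent Gaussian model

Fix a stable $t$. Call a quantity depending on $A$ and on a polynomial vector $a$ *negligible* if it tends to zero in probability when first $p\to\infty$ and then $a\to a_t$ in $\mathcal H_c$.

Put $\Gamma_a=\sigma^{-2}(y-Aa)a^T$, and write $\|\Gamma\|_{L^2}^2=\mathrm E_0\|\Gamma\|_F^2$. The Cauchy–Schwarz and Bessel inequalities give
$$\begin{aligned}\|\mathrm{Cov}\,\Gamma-\mathrm{Cov}\,\Gamma'\|_*&\le\|\Gamma-\Gamma'\|_{L^2}\big(\|\Gamma\|_{L^2}+\|\Gamma'\|_{L^2}\big),\\ \|\mathrm{Cov}(\Gamma-\Gamma',\Gamma_0)\|_F&\le C\|\Gamma-\Gamma'\|_{L^2}.\end{aligned} \tag{17}$$

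**Lemma IV.5.** *Both $p^{-2}\|\mathrm{Cov}\,\Gamma_a-Q_t(A)\|_*$ and $p^{-1}\|\mathrm{Cov}(\Gamma_a,\Gamma_0)-Q_t(A)\|_F$ are negligible.*

*Proof.* *Identifying the side information.* Put $g_a=(y-Aa)/\sigma^2$ and $\xi_a=a-wA^Tg_a$. Then, identically,
$$g_a=K^{-1}\big(A(x-\xi_a)+\sigma n\big),\qquad a=\xi_a+wA^Tg_a. \tag{18}$$
At $a=a_t$, (15) gives $\mathsf V^*a=(v/t)b$, and hence $g_a=b/t$. So $\xi=\xi_{a_t}$ satisfies
$$\xi=\frac wv\,\eta_t(h)-\frac wt\,h,\qquad x-\xi=\frac wv\,(x-\eta_t(h))+\frac wt\,(h-x).$$
The first expression gives $\mathsf V^*\xi=0$. In the scalar channel,
$$\langle x,x-\eta_t(h)\rangle=|x-\eta_t(h)|^2=v,\qquad\langle x-\eta_t(h),h-x\rangle=-v,\qquad|h-x|^2=t.$$
The second expression therefore gives
$$|x-\xi|^2=w,\qquad\langle\xi,x-\xi\rangle=0,\qquad|\xi|^2=u. \tag{19}$$

Call a vector *pure* if it lies in $\ker\mathsf V^*$ or $\ker\mathsf U^*$. For polynomial $\phi$ and $b'$, the vector $\phi(x+\mathsf Vb')-\mathrm E[\phi'(X+Z_{b'})]\,\mathsf Vb'$ is a pure polynomial vector. Such vectors approximate $\xi$. Choose one, $\xi'$, so that $\xi'\to\xi$ as $a\to a_t$.

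*Covariances of pure vectors.* Insert Lemma IV.3(2) into a word $W$, and cancel all factors $\mathsf U^*\mathsf U$ and $\mathsf V^*\mathsf V$. The products $\mathsf U^*\mathsf V$ and $\mathsf V^*\mathsf U$ cannot occur, since the spaces do not match. Each remaining term is a scalar, or has $\mathsf U$ or $\mathsf V$ as its leftmost factor, or has an adjoint as its rightmost factor.

For pure polynomial vectors $z,z'$, it follows that $\langle z',Wz\rangle=c_W\langle z',z\rangle$ if they lie in the same space. Otherwise $\langle z',Wz\rangle=0$. Taking $z=z'=x$, or $z=z'=n$, identifies $c_W$ as the limiting normalized trace of $W$.

Thus $\mathrm E_0zz'^T-\langle z,z'\rangle I$ has vanishing normalized trace against every word. Here the identity term is omitted when the spaces differ. By Lemma IV.2(4), this matrix is itself within $o_P(\sqrt p)$ of a combination of words. Its Frobenius norm is therefore $o_P(\sqrt p)$.

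With (19), we conclude that the covariance matrix of $(\xi',x-\xi',n)$ equals $\mathrm{diag}(uI,wI,I)$, up to a Frobenius error of $\sqrt p$ times a negligible quantity.

*Fourth moments.* Define $g',a'$ by (18) with $\xi'$ in place of $\xi_a$. Up to errors of the same size,
$$\begin{aligned}\mathrm E_0g'g'^T&\approx\sigma^{-1}\mathrm E_0g'n^T\approx K^{-1},\\ \mathrm E_0g'a'^T&\approx\mathrm E_0g'x^T\approx\sigma^{-1}\mathrm E_0na'^T\approx wK^{-1}A,\\ \mathrm E_0a'a'^T&\approx\mathrm E_0xa'^T\approx uI+w^2A^TK^{-1}A.\end{aligned}$$
For centered vectors, $\mathrm{Cov}(z_1z_2^T,z_3z_4^T)$ is the sum of their fourth cumulant and the operator
$$\Delta\mapsto\mathrm E_0[z_1z_3^T]\,\Delta\,\mathrm E_0[z_4z_2^T]+\mathrm E_0[z_1z_4^T]\,\Delta^T\,\mathrm E_0[z_3z_2^T].$$
The vectors $g',a'$ are images of $(\xi',x,n)$ under linear maps of bounded norm. By Lemma IV.2(1), the cumulants have Frobenius norm $O_P(\sqrt p)$.

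Comparing with (14), both $\mathrm{Cov}(g'a'^T)$ and $\mathrm{Cov}(g'a'^T,\Gamma_0)$ equal $Q_t(A)$ up to a Frobenius error of $p$ times a negligible quantity. The nuclear norm is at most $\sqrt{mp}$ times the Frobenius norm.

Finally, $|\xi_a-\xi'|\to0$, so (18) shows that $p^{-1}\|\Gamma_a-g'a'^T\|_{L^2}$ is negligible. Now apply (17). ∎

The next lemma identifies $a_{t_*}$ with the posterior mean. Polynomial vectors may depend on $x$ itself, and this is why the argument also works when AMP is suboptimal.

**Lemma IV.6.** *As $a\to a_{t_*}$ through polynomial vectors, $\limsup_p p^{-1}\mathrm E\|\hat x_A-a\|^2\to0$. Moreover, $\mathrm E\|\Sigma_A\|_F^2=o(p^2)$.*

*Proof.* Write $t=t_*$ and drop the subscript $A$. Given $(A,y)$, the vector $x$ and independent posterior samples $x',x''$ are exchangeable. By Lemma A.1 and Jensen's inequality, $x^Tx'/p$, $x^T\hat x/p$ and $\|\hat x\|^2/p$ all tend to $\rho-v$ in $L^2$. Hence
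$$\|x'-\hat x\|^2/p\to v,\qquad\mathrm E\|\Sigma\|_F^2=\mathrm E\big((x'-\hat x)^T(x''-\hat x)\big)^2=o(p^2). \tag{20}$$
These limits also hold after finitely many rows or columns are deleted. Superscripts $(i)$ and $[j]$ will refer to those smaller systems. The entries of $\hat x$ and $g$ are conditional expectations of entries of $x$ and $n/\sigma$, so they have bounded moments.

*Removing a row.* Let $A_1$ be the first row. By (20) and Lemma A.2, the law of $A_1(x'-\hat x^{(1)})$ under the posterior without that row tends to $\mathcal N(0,\alpha v)$.

Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. By Bayes' rule, $g_1$ is the average of $-\varphi'(y_1-A_1x')$ under that posterior, divided by the average of $\varphi(y_1-A_1x')$. Both functions are bounded and Lipschitz, and $y_1-A_1\hat x^{(1)}$ is tight. Since $\sigma^2+\alpha v=t$, we obtain
$$tg_1=\sigma n_1+A_1(x-\hat x^{(1)})+o(1) \tag{21}$$
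in probability, and hence in $L^2$.

By (20) and Pythagoras, $\hat x$, $\hat x^{(1)}$ and $\hat x^{(1,2)}$ differ by $o(\sqrt p)$ in $L^2$. So (21) holds with $\hat x^{(1,2)}$ as well, and $(g_1,g_2)$ tends in law to $\mathcal N(0,I/t)$. Exchangeability gives $\|g\|^2/m\to1/t$ in $L^2$.

*Removing a column.* Let $\omega$ be the first column of $A$. Let $\pi$ be the posterior law of the noise $n'$ in the system without that column, whose observation is $y-\omega x_1$. The posterior of $x_1$ in the full system has density proportional to $\Lambda(\cdot-x_1)$ with respect to the prior, where
$$\Lambda(s)=\int\exp\left(\frac{s\,\omega^Tn'}{\sigma}-\frac{s^2\|\omega\|^2}{2\sigma^2}\right)\pi(dn').$$
The mean of $\pi$ is $\sigma g^{[1]}$, and by (20) its covariance has Frobenius norm $o_P(m)$. Unconditionally, $n'$ is standard Gaussian. So Lemma A.2 applies to $n'-\sigma g^{[1]}$, with limiting variance $1-\sigma^2/t$.

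Put $\zeta=\omega^Tg^{[1]}$ and $\Lambda_0(s)=\exp(s\zeta-s^2/(2t))$. Truncating the exponential gives $\Lambda(s)\ge\Lambda_0(s)-o_P(1)$. Now $\mathrm E\Lambda(s)=1$, while $\Lambda_0(s)$ tends in law to a variable of mean one. By Fatou's lemma, $\mathrm E\min(\Lambda,\Lambda_0)\to1$, so $\mathrm E(\Lambda-\Lambda_0)_+\to0$.

On $\{|\zeta|\le M\}$ we have $\Lambda_0\le e^{tM^2/2}$. Therefore $\mathrm E\big[|\Lambda(s)-\Lambda_0(s)|;\,|\zeta|\le M\big]$ tends to zero for each $s$ and is bounded uniformly in $s$. Neither $\Lambda$ nor $\Lambda_0$ depends on $x_1$. Dominated convergence in the numerator and denominator of the posterior mean yields
$$\hat x_1=\eta_t(x_1+t\zeta)+o(1) \tag{22}$$
in probability, and hence in $L^2$.

*Contraction.* Let $e(a)$ be the largest limit point of $p^{-1}\mathrm E\|\hat x-a\|^2$ over all sequences with $p/m\to\alpha$. The function $\sqrt e$ is $1$-Lipschitz, so it extends to $\mathcal H_c$.

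Take a polynomial vector $a$ with $|x-a|^2=v$, and put $b=b(a)$. Since $b_1=\sigma n_1+A_1(x-a^{(1)})$, (21) gives
$$\limsup m^{-1}\mathrm E\|tg-b\|^2\le\alpha e(a).$$
This also holds in the system without the first column. Given that system, $t\zeta$ and $(\mathsf Vb)_1$ are jointly Gaussian and independent of $x_1$. Their variances tend to $t$, and their difference has variance $\|tg^{[1]}-b^{[1]}\|^2/m$.

Rescaling both to have variance exactly $t$ changes them by $o(1)$ in $L^2$. So (16) and (22) give
$$\limsup\mathrm E\big(\hat x_1-\eta_t(x_1+(\mathsf Vb)_1)\big)^2\le\gamma e(a),$$
where $\gamma=\alpha\,\mathrm{mmse}'(t)<1$. Approximating $\eta_t$ by polynomials, we get $e(\eta_t(h(a)))\le\gamma e(a)$. Letting $a\to a_t$ gives $e(a_t)\le\gamma e(a_t)$, so $e(a_t)=0$. ∎

### C. The pilot estimate

Put $B=3+\sqrt\alpha$ and
$$\mathcal G=\{D\in\mathcal D:\ \|D\|\le B,\ |d_i^Td_j|\le\mu\text{ for }i\ne j\}.$$

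**Lemma IV.7.** *If $\mu=\mu(\alpha)\in(0,0.1)$ is small enough, the following hold.*

1. *For $F\in\mathcal G$, we have $\|H_F^{-1}\|\le2$ and $J(F)\succeq cI$.*
2. *For $N\ge Cp$, there is an estimator $F\in\mathcal G$ such that, for all $D\in\mathcal G$ and $\tau>0$,*
$$\mathrm P_D\Big(\min_\Pi\|F-D\Pi\|>\tau\sqrt{p/N}\Big)\le(C/\tau)^p. \tag{23}$$

*Proof.* Let $F,D,D'\in\mathcal G$. Suppose each column of $D$ and $D'$ is within $\epsilon\ge\mu$ of the corresponding column of $F$. Put $\Delta=D-D'$, $S=D^TF$ and $S'=D'^TF$. Then
$$M_F(D)-M_F(D')=\Delta S^{\circ3}+D'\big[(\Delta^TF)\circ T\big],\qquad T=S^{\circ2}+S\circ S'+S'^{\circ2}.$$
The off-diagonal entries of $S$ and $S'$ are at most $2\epsilon$ in magnitude. Their rows and columns have norm at most $B$. The Schur test gives $\|S^{\circ3}-I\|\le C\epsilon$.

The off-diagonal part of $T$ has rows of norm at most $C\epsilon$. Entrywise multiplication by it therefore has norm at most $C\epsilon$, for both the spectral and the Frobenius norm. On the diagonal, $\Delta_j\perp d_j+d_j'$ implies $|\Delta_j^Tf_j|\le\epsilon\|\Delta\|$. For small $\epsilon=\epsilon(\alpha)$ we obtain
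$$\|M_F(D)-M_F(D')\|\ge\tfrac12\|D-D'\|. \tag{24}$$

The same estimates at $D=D'=F$ show that $H_F$ is within $C\mu$ of the operator that sends each column $\Delta_j$ to $(I+3f_jf_j^T)\Delta_j$. Hence $\|H_F^{-1}\|\le2$.

The derivative $H_F$ is also the cross-covariance of $\Psi_F$ with the score of two observations. By Lemma IV.2(1), $\|\mathrm{Cov}\,\Psi_F\|\le C$. Cauchy–Schwarz gives $\|H_F\Delta\|_F^2\le C\langle\Delta,J(F)\Delta\rangle_F$, which proves part 1.

For part 2 we use medians of $2p+1$ block means. Consider at most $e^{Cp}$ statistics of bounded variance. By Chebyshev's inequality and a union bound, all their medians are within $\tau\sqrt{p/N}$ of their means, except with probability $(C/\tau)^p$.

For a unit vector $z$, the statistic $\kappa^{-1}[(z^Ty)^4-3(z^Ty)^2(z^Ty')^2]$ has bounded variance and mean $q_D(z)=\sum_j(d_j^Tz)^4$. Using half of the data, estimate $q_D$ on a $1/8$-net of the sphere. Let $F_0\in\mathcal G$ minimize the largest discrepancy from these estimates. On the good event, $\sup_z|q_{F_0}(z)-q_D(z)|\le4\tau\sqrt{p/N}$.

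At most $B^2/\sqrt\mu$ indices satisfy $(d_j^Tz)^2>\sqrt\mu$. The Gram matrix of those columns has norm at most $1+B^2\sqrt\mu$. Therefore
$$q_D(z)\le\max_j(d_j^Tz)^2+2B^2\sqrt\mu.$$
Choose $\mu$ with $8B^2\sqrt\mu\le\epsilon^2$, and suppose first that $16\tau\sqrt{p/N}\le\epsilon^2$. Since $q_{F_0}\ge1$ at each column of $F_0$, every such column is within $\epsilon$ of some $\pm d_j$. By incoherence, this matching is a signed permutation.

Using the other half of the data, estimate $z^TM_{F_0}(D)z'$ from (11), for $z,z'$ in $1/4$-nets. Let $F$ minimize the largest discrepancy among the members of $\mathcal G$ whose columns are within $\epsilon$ of those of $F_0$. The matched matrix $D\Pi$ is feasible, so (24) gives $\|F-D\Pi\|\le C\tau\sqrt{p/N}$.

For larger $\tau$, this bound holds trivially because $\|F-D\Pi\|\le2B$. Adjusting constants proves (23). ∎

### D. Proofs of the theorems

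*Proof of Theorem III.3.* Let $D=A+\Delta$ with $\|\Delta\|_F\le L$. All estimates below are uniform in $\Delta$. The laws of $(x,y)$ satisfy $\mathrm{KL}(\mathrm P_D\|\mathrm P_A)=\rho\|\Delta\|_F^2/(2\sigma^2)$. Hence every event $E$ satisfies
$$\mathrm P_D(E)\le C/\log(1/\mathrm P_A(E)). \tag{25}$$

Let $\bar x(y)$ be the projection of $\hat x_A(y)$ onto the ball of radius $\sqrt{2\rho p}$. Under $\mathrm P_A$, it equals $\hat x_A$ with probability tending to one. By (20), $z^T(x-\bar x)/\sqrt p\to0$ in $\mathrm P_A$-probability, uniformly over measurable unit vectors $z=z(y)$. By (25) and bounded fourth moments, the same holds in $L^2(\mathrm P_D)$.

Choose $z$ to be a top eigenvector of $\Sigma_D+(\hat x_D-\bar x)(\hat x_D-\bar x)^T$. This gives
$$\mathrm E_D\|\Sigma_D\|+\mathrm E_D\|\hat x_D-\bar x\|^2=o_P(p). \tag{26}$$

Let $a$ be a polynomial vector near $a_{t_*}$, and put $\tilde a=a(A,x,(y-Ax)/\sigma)$. Under $\mathrm P_A$ we have $\tilde a=a$. By Lemma IV.6 and (25), $\mathrm P_D(\|\bar x-\tilde a\|>\epsilon\sqrt p)$ is negligible for each $\epsilon>0$.

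Now realize $y$ as $Dx+\sigma n$. Then $\tilde a=a(A,x,n+\Delta x/\sigma)$. By Lemma IV.2, $\mathrm E_0\|\tilde a-a\|^2=O_P(\sqrt p)$ and $\mathrm E_0\|\Delta(x-a)\|^2=O_P(1)$. Furthermore,
$$\sigma^2(g_D-g_a)=D(a-\hat x_D)+\Delta(x-a),\qquad\|\Sigma_D\|_F^2\le\|\Sigma_D\|\,\mathrm{Tr}\,\Sigma_D,$$
where $a$ and $g_a$ are evaluated at $(A,x,n)$.

With (4) and (26), these facts show that the probability of $\|G_D-\Gamma_a\|_F>\epsilon p$, given $A$, is negligible. The limiting fourth moments of $\|G_D\|_F/p$ and $\|\Gamma_a\|_F/p$ stay bounded as $a\to a_{t_*}$. So $p^{-1}\|G_D-\Gamma_a\|_{L^2}$ is negligible. The theorem follows from (17) and Lemma IV.5. ∎

*Proof of the lower bounds in Theorems III.1 and III.2.* Fix $L>0$ and put $\beta=Lm/N$, which tends to zero. Let $A=\sqrt{1-\beta}A_0+\sqrt\beta W$, where $A_0$ and $W$ are independent with i.i.d. $\mathcal N(0,1/m)$ entries. Put $D_0=\nu(A_0)$ and $D=\nu(A)$.

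Given $A_0$, the law of $A$ is a Gaussian prior with Fisher information $(N/L)I$. Define
$$\bar\nu=\mathrm E[\nu'(A)\mid A_0],\qquad\bar J=\mathrm E[\nu'(A)J(D)\nu'(A)\mid A_0].$$
The joint score of prior and data has covariance $N(\bar J+I/L)$. For a bounded estimator, integration by parts shows that its cross-covariance with $\widehat D-D$ is $\bar\nu$. This gives the van Trees inequality [24]
$$\mathrm E\big[\|\widehat D-D\|_F^2\mid A_0\big]\ge N^{-1}\,\mathrm{Tr}\big[\bar\nu(\bar J+I/L)^{-1}\bar\nu\big]. \tag{27}$$

The derivative $\nu'(A)$ is block diagonal, with blocks $(I-d_jd_j^T)/\|A_{\cdot j}\|$. Hence $\mathrm E\|\nu'(A)-I\|_F^2=O(p)$. Also $\|Q_{t_*}(A)-Q_{t_*}(A_0)\|\to0$ in probability. Theorem III.3 and the boundedness of $J$ and $Q_{t_*}$ give $\mathrm E\|\bar J-Q_{t_*}(A_0)\|_*=o(p^2)$. By the resolvent identity and Lemma IV.1, the right side of (27) is at least
$$\frac{mp}{N}\left(\frac{R(t_*)}{1+C/L}-o_P(1)\right). \tag{28}$$

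We next restrict the prior. For every $j$,
$$\|d_j-d_{0,j}\|\le2\sqrt{\beta/(1-\beta)}\;\|W_{\cdot j}\|/\|(A_0)_{\cdot j}\|.$$
So the event $E=\{\max_j\|d_j-d_{0,j}\|<3\sqrt\beta\}$ has conditional probability $1-o_P(1)$. Moreover, $\mathrm E[\|D-D_0\|_F^4\mid A_0]\le C(\beta p)^2$ with probability tending to one.

Project an arbitrary estimator onto the Frobenius ball of radius $3\sqrt{\beta p}$ around $D_0$. On $E$, this does not increase its loss. By Cauchy–Schwarz, the complement of $E$ contributes $o_P(\beta p)$ to the risk of the projected estimator. Therefore (28) also bounds $\mathrm E[\|\widehat D-D\|_F^2\mathbf 1_E\mid A_0]$ from below, for every estimator.

In Theorem III.1, $9\beta p<r^2$ eventually, so $E$ implies $D\in\mathcal X(D_0,r)$. Letting $L\to\infty$ proves the lower bound in (10).

For Theorem III.2, intersect $E$ with $\{D\in\mathcal T\}$, which does not affect the argument. It remains to handle the signed permutation. With probability tending to one, the balls of radius $1/3$ around the points $\pm d_{0,j}$ are disjoint.

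Given $\widehat D$, define a labeled estimate $\check D$. If exactly one signed column of $\widehat D$ lies in the ball around $d_{0,j}$, let $\check d_j$ be that column. Otherwise let $\check d_j=d_{0,j}$.

Match $\widehat D$ optimally to $D$, and call $j$ *bad* if its matched column lies outside its ball. Work on $E$ and write $\epsilon=3\sqrt\beta$. A bad index has matched loss at least $(1/3-\epsilon)^2$ and labeled loss at most $(1/3+\epsilon)^2$. Any other index keeps its loss, unless a signed bad column lies in its ball. In that case its labeled loss is at most $\epsilon^2$, and each bad column affects at most one such index. Hence
$$\|\check D-D\|_F^2\le(1+C\epsilon)\min_\Pi\|\widehat D-D\Pi\|_F^2\quad\text{on }E.$$
Applying (28) to $\check D$ proves the minimax bound in part 1. Averaging over $A_0$ proves the bound for a uniform $D$. ∎

*Proof of the upper bounds in Theorems III.1 and III.2(3).* Here $N/p^2\to\infty$, and we use (12). Let $D\in\mathcal G$ satisfy $\|D-A\|_F\le L$.

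Condition on the pilot $F$, and relabel $D$ and $A$ by the permutation in (23). This changes neither the law of the remaining data nor the spectra of $J$ and $Q_t$. Put $\Delta=D-F$. Fix $\delta$ and a small constant $c_0\le0.1$. By (23),
$$\mathrm E\|\Delta\|_F^4\le C_\delta(p^2/N)^2,\qquad\mathrm P(\|\Delta\|_F>c_0)\le(C_\delta p^2/N)^{p/2}.$$
The loss is at most $4p$, so the exceptional event contributes $o(p^2/N)$.

Suppose $\|\Delta\|_F\le c_0$. Under $\mathrm P_F$, the likelihood ratio of $(x,y)$ is $e^{s-q/2}$, where $s=\langle\Gamma_0,\Delta\rangle_F$ and $q=\|\Delta x\|^2/\sigma^2$. The sub-exponential norm of $q$ is at most $C\|\Delta\|_F^2$. By conditional Jensen, the likelihood ratio $\mathcal L$ of $y$ alone satisfies
$$\mathrm E_F\big(\mathcal L-1-\langle G_F,\Delta\rangle_F\big)^2\le\mathrm E(e^q-1-q)\le C\|\Delta\|_F^4.$$
We also have $cI\preceq J(F)\preceq CI$ and $\mathrm E_F\|G_F\|_F^4\le Cp^4$. Cauchy–Schwarz gives
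$$\begin{gathered}\|J(F)^{-1}\mathrm E_DG_F-\Delta\|_F\le C\|\Delta\|_F^2,\\ \mathrm E_D\|J(F)^{-1}G_F\|_F^2\le\mathrm{Tr}\,J(F)^{-1}+Cp^2\|\Delta\|_F.\end{gathered}$$
By Theorem III.3, Lemma IV.1 and the resolvent identity, $\mathrm{Tr}\,J(F)^{-1}=mp\,(R(t_*)+o_P(1))$ uniformly over these $F$. Adding squared bias and variance, the risk is at most
$$\frac{mp}{N}\left(\frac{R(t_*)}{1-\delta}+o_P(1)\right),$$
uniformly in $D$. Now let $\delta\to0$ slowly.

For Theorem III.2(3), take $D=\nu(A)$. Let $\mathcal T$ be the set on which the normalized risk of the scheme is at most $R(t_*)+\epsilon_p$. This set is typical if $\epsilon_p\to0$ slowly enough.

For Theorem III.1, take $D_0=\nu(A)$ and $r_0=\mu/3$. With probability tending to one, $\mathcal X(D_0,r_0)$ lies in $\mathcal G$ and within a fixed Frobenius distance of $A$. Label $F$ so that it is closest to $D_0$. A nontrivial signed permutation moves $F$ by at least $1$, so this labeling is correct whenever $\|\Delta\|_F\le c_0$. ∎

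*Proof of Theorem III.2(2).* By Lemma IV.4, we can choose a decoder $a$ near $a_{t_+}$. Use (13), take $D=\nu(A)$, and condition and relabel as above. Decoders are equivariant under signed permutations, so relabeling does not change the quantities in Lemma IV.5.

Expand $\mathrm E_D\Gamma_F$ and $M_F(D)$ in $\Delta=D-F$. The linear terms of the update add up to
$$Q^{-1}\tilde J_F\Delta+(I-Q^{-1}\tilde J_F)\Delta=\Delta.$$
By Lemma IV.2, the conditional bias therefore has Frobenius norm at most $C_a\sqrt p\,\|\Delta\|^2$. By (23), its expected square is at most $C_{a,\delta}\,p^3/N^2=o(p^2/N)$.

Let $V$ be the total conditional variance of (13). The operators $Q^{-1}$, $H_F^{-1}$ and $\mathrm{Cov}\,\Psi_F$ are bounded independently of $a$. Hence
$$\sqrt{(1-\delta)NV}\le\big(\mathrm{Tr}[Q^{-1}\mathrm{Cov}_D(\Gamma_F)Q^{-1}]\big)^{1/2}+C\|Q-\tilde J_F\|_F, \tag{29}$$
with $C$ independent of $a$. The right side is always at most $C_ap$.

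We have $\tilde J_F=\mathrm{Cov}_F(\Gamma_F,\Gamma_0)$, and $\|F-A\|+\|D-A\|\to0$ in probability. By Lemma IV.2 and (17), replacing $F$ and $D$ by $A$ changes the right side of (29) by $o_P(p)$. By Lemmas IV.5 and IV.1, it then equals $\sqrt{mp\,R(t_+)}$ plus $p$ times a negligible quantity.

Average over the pilot, and let $a\to a_{t_+}$ and $\delta\to0$ slowly with $p$. The risk is at most $(R(t_+)+o_P(1))\,mp/N$. Define $\mathcal T$ as before. ∎

*Proof of Corollary III.4.* As $t\to0$, we have $\mathrm{mmse}(t)\sim\theta t$ [25], and so $I(X;X+\sqrt tZ)\sim\frac\theta2\log(1/t)$. If $\alpha\theta<1$, then $\Phi(\sigma^2)\to-\infty$ as $\sigma\to0$. Since $\Phi(t)\ge\frac12\log t$, this forces $t_*\to0$. By (6) and (7), $t_*\sim\sigma^2/(1-\alpha\theta)$ and $w\sim\theta t_*/(1-\theta)$. The last term in (9) is $O(\sigma^4)$, which gives part 1.

As $t\to\infty$, the expansion in [23] reads
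$$\mathrm{mmse}(t)=\frac{\rho t}{\rho+t}-\frac{\kappa^2}{6t^3}+O(t^{-4}).$$
Thus $w\to\rho$ and $u\sim\kappa^2/(6\sigma^6)$ as $\sigma\to\infty$. By dominated convergence, the bracket in (9), divided by $\sigma^2$, tends to $1-\alpha^{-1}\mathrm E[\lambda'/(\lambda+\lambda')]=1-1/(2\alpha)$. This gives part 2.

For fixed $t$ and $\theta\to0$, we have $\eta_t\to0$ pointwise. Since $\mathrm{mmse}(t)=\theta-\mathrm E[X\eta_t(X+\sqrt tZ)]$, it follows that $\mathrm{mmse}(t)/\theta\to1$. For small $\theta$, the point $\bar t=\alpha\theta/2$ therefore satisfies $\alpha\,\mathrm{mmse}(\bar t)>\bar t$, and it solves (6) for no $\sigma$.

By concavity of $\min\Phi$ in $\sigma^2$, the minimizer $t_*$ is nondecreasing in $\sigma$. It runs from $0$ to $\infty$, so it jumps over $\bar t$. Its two one-sided limits solve (6) at the same $\sigma$, and Lemma IV.1 gives part 3. ∎

## V. Conclusion

The minimax risk of learning a typical overcomplete dictionary has an explicit limit in the proportional regime. The coefficient law enters only through its variance and the Bayes error of sparse coding. DL therefore inherits the phase transitions of that simpler problem.

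One range remains open. If $t_*<t_+$ and $p\ll N\lesssim p^2$, we have only located the constant between $R(t_*)$ and $R(t_+)$. We have also not treated a fixed ratio $N/p$, supports of exactly fixed size, or computationally efficient pilot estimates.

## Appendix: Technicalities

**Lemma A.1.** *Let the Gaussian entries of $A$ have variance $(1+o(1))/m$, and let $x'$ be a posterior sample given $(A,Ax+\sigma n)$. Then $x^Tx'/p\to q=\rho-\mathrm{mmse}(t_*)$ in $L^2$.*

*Proof.* First let the variance be exactly $\alpha/p$. Specialized to the linear channel, [13, Theorem 2] states the following. If the prior has all moments and the potential (5) has a unique minimizer, then $|x^Tx'|/p\to q$ in probability. We only need to fix the sign.

Draw posterior samples $x^1,\dots,x^L$ using all but $\lfloor\sqrt m\rfloor$ rows. The average of $y_i(Ax^l)_i$ over the remaining rows is $\alpha x^Tx^l/p+o_P(1)$. Choosing the signs of the samples accordingly gives $x^Tx^l/p\to q$. We still have $|x^{lT}x^{l'}|/p\to q$ for $l\ne l'$.

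The mean of these samples has MSE at most $\rho-q+\rho/L+o(1)$ per coordinate. The Bayes error is $\rho-\mathrm E\,x^Tx'/p$, so $\liminf\mathrm E\,x^Tx'/p\ge q$. With bounded moments, this proves the claim.

For the general case, note that $\mathrm E\,x^Tx'$ and $\mathrm E(x^Tx')^2$ are the mean squared norms of the posterior means of $x$ and $xx^T$. Both are monotone in the noise level. Compare with regular noise levels on either side of $\sigma$, whose minimizers tend to $t_*$. ∎

**Lemma A.2.** *Let $z,z'$ be independent draws from a random probability measure $\pi$. Suppose $\|z\|^2/m\to s$ and $z^Tz'/m\to0$ in probability. Let $\omega\sim\mathcal N(0,I/m)$ be independent of these. Then the law of $\omega^Tz$ given $(\pi,\omega)$ converges weakly to $\mathcal N(0,s)$, in probability.*

*Proof.* Its characteristic function $\chi$ satisfies
$$\mathrm E\chi(\tau)=\mathrm Ee^{-\tau^2\|z\|^2/2m}\to e^{-\tau^2s/2},\qquad\mathrm E|\chi(\tau)|^2=\mathrm Ee^{-\tau^2\|z-z'\|^2/2m}\to e^{-\tau^2s}.$$
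Thus $\chi(\tau)\to e^{-\tau^2s/2}$ in $L^2$ for every $\tau$. ∎

A *network* is a connected multigraph, with loops allowed, whose edges carry matrices of compatible sizes at most $p$. It has a list of terminal vertices, possibly with repetitions. At each vertex, the degree plus the number of terminals must be even. Its value is the tensor obtained by fixing the terminal labels and summing the product of the edge entries over all other labels.

**Lemma A.3.** *Let $M$ be the product of the spectral norms of the edge matrices. A network without terminals has absolute value at most $pM$. A network with terminals has Frobenius norm at most $\sqrt pM$. Viewed as a matrix with at least one terminal on each side, it has spectral norm at most $M$.*

*Proof.* A connected graph with even degrees has no bridge. The first claim is the bound of [14, Theorem 9] for connected graphs without bridges. Gluing two copies along their terminals gives the second. For a matrix $T$ as in the third claim, gluing $2k$ copies in a cycle gives $\mathrm{Tr}(TT^T)^k\le pM^{2k}$. Let $k\to\infty$. ∎

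*Proof of Lemma IV.2.* Expand a joint cumulant of diagrams by the product formula of [26]. The result is a sum over those partitions of the factors $x_{\ell(z)},n_{\ell(z)}$ that connect all the diagrams.

A block has nonzero cumulant only if it has even size and all its factors are the same variable. It thus merges its vertices and contributes a constant. Consequently, the cumulant tensor is a fixed linear combination of networks, with the roots as terminals. In the same way, consider a connected graph in which $\deg z+k_z$ is even everywhere. Its expectation is a combination of networks without terminals.

No network has exactly one terminal, so $\mathrm E_0a=0$. The other claims in part 1 follow from Lemma A.3. For $\mathrm{Cov}(ab^T)$, use its decomposition into two pairings and a cumulant.

In part 2, every network in $\mathrm E_0\|\tilde a-a\|^2$ has an edge carrying $\Delta$. This edge is not a bridge. The value is therefore the inner product of $\Delta$ with a two-terminal network, and is at most $C\sqrt p\,\|\Delta\|_F$. The claim about terms of higher degree is the spectral bound in Lemma A.3.

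In part 3, inclusion–exclusion writes $a-a^{(i)}$ as a signed sum of diagrams in which a nonempty set of row vertices is merged and labeled $i$. Squaring and summing glues two such diagrams at that vertex and at the root. The expectation is $O(p)$ by Lemma A.3. Columns are treated in the same way.

For part 4, we show that each two-terminal network is within $o(\sqrt p)$ of a combination of words, in Frobenius norm and in every $L^k$. We allow the edges to carry combinations of words with convergent coefficients, and use induction on the number of edges. A network without edges is the identity.

By symmetry, the mean of a word of odd length is zero. The mean of a word of even length is a convergent multiple of $I$. By the Gaussian Poincaré inequality in $L^k$, each entry of a centered word has $L^k$ norm $O(p^{-1/2})$. Split every edge into its mean and its centered part. Three operations reduce the number of edges:

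- contracting an edge that carries a multiple of $I$;
- summing out a nonterminal vertex of degree two;
- factoring off the edge at a terminal of degree one.

If none applies, all edges are centered and every nonterminal vertex has degree at least four. Suppose there are $n_v$ nonterminal vertices and $n_e$ edges, and the terminal vertices have total degree $d$. Then $2n_e\ge4n_v+d$. By Hölder's inequality, each entry has $L^k$ norm $O(p^{n_v-n_e/2})=O(p^{-d/4})$.

If the terminals are distinct, then $d\ge6$. If they coincide, the matrix is diagonal and $d\ge2$. In both cases the Frobenius norm is $O(1)$ in $L^k$, which completes the induction. ∎
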